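# Real-time charging of fleet batteries under a switching limit: aggregate inequalities and a constant-factor dispatch rule

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Operators of battery-swapping fleets shift charging in response to electricity prices, but batteries are plugged in by hand and only $\gamma$ ports can be switched per period. Without this limit, the Gale–Ryser inequalities describe the load profiles that a fleet can follow, and a greedy rule follows all of them without a forecast. We prove a counterpart with the limit, for batteries that are present from the start, share a deadline, and whose final unloading counts as switching. We give explicit inequalities that every schedule with $\gamma$ switchings per period satisfies. We then give a deterministic rule that sees one period at a time and exactly follows every integer profile satisfying them, with at most $C\gamma$ switchings per period. The constant is independent of the fleet, the horizon and the charging times. Our proof gives $C=7381$, and no rule achieves $C<4/3$. With $L$ demand windows, price uncertainty can therefore be handled by optimizing aggregate loads alone, with no extra cost or ports and a factor $CL$ in the switching limit. In contrast, if batteries arrive unannounced, following a prescribed profile over $T$ periods can require a factor $\Omega(T^{1/4})$.

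## 1. Introduction

A depot that charges swappable batteries is a flexible electrical load. It can avoid expensive hours or follow a request from the grid. Its flexibility is limited by labor, because pausing or starting a battery requires someone to unplug it or plug it in. Fotedar et al. (2025) capture this in the *Discrete-Charging Scheduling Problem* (D-CSP), in which at most $\gamma$ ports change their battery after each period. They solve the problem heuristically for known prices, with Lagrangian lower bounds, and propose uncertainty in prices and demand as an extension.

Energy cost, peak charges and grid services depend only on the *load profile*, the number of batteries charged in each period. This leads to two questions. Which profiles can a depot realize under a switching limit? Can it realize them when the profile is decided one period at a time? For a fleet known in advance with a common deadline, we answer both up to a constant factor in $\gamma$.

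### 1.1. Literature Review

**Battery charging scheduling**

Scheduling at swapping stations is studied by Raviv (2012), Tan et al. (2019) and, more recently, Cho et al. (2026). Our model of fixed charging rates with a per-period switching limit is that of Fotedar et al. (2025). Their method certifies a gap for each solved instance but has no worst-case guarantee.

**Aggregation and dispatch without forecasts**

With a common deadline and no switching limit, the realizable profiles are given by the theorem of Gale (1957) and Ryser (1957). The closest earlier result to ours is due to Nayyar et al. (2014). They use this description for flexible loads and show that least-laxity-first, which here means charging the longest remaining demands first, serves every adequate profile causally. Evans et al. (2018) and Angeli et al. (2021) develop aggregate models for storage fleets, and Elsaadany and Almassalkhi (2026) give realizability guarantees for heterogeneous ones. In machine scheduling, Albers and Schmidt (2001) treat machine availability that changes online, and Hong and Leung (1992) treat online arrivals with a common deadline.

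Least-laxity-first is known to switch excessively. Oh and Yang (1998) reduce this on one processor by postponing preemptions, and Chen et al. (2021) smooth the rule using continuous charging rates. We also postpone preemptions, and we use resource augmentation in the sense of Kalyanasundaram and Pruhs (2000). We know of no earlier rule whose switchings per period are within a constant factor of those of a clairvoyant schedule with the same load.

### 1.2. Contributions

Throughout, the unloading at a deadline counts as switching. Except in the last item, all batteries are present from the start.

- For a common deadline, we extend the Gale–Ryser inequalities to account for switching. They are necessary for limit $\gamma$, and sufficient for limit $C\gamma$ even when the profile is revealed online (Theorem 3.2).
- For $L$ windows, we reduce scheduling under any price process to a problem in aggregate loads, at a factor $CL$ in the limit. For known prices this gives a polynomial-time algorithm (Section 6).
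- If only interruptions of unfinished batteries are counted, $\gamma+1$ per period suffice for a common deadline (Proposition 7.1).
- Every online rule loses a factor of at least $4/3$. With unannounced arrivals it loses $\Omega(T^{1/4})$ (Propositions 7.2 and 7.3).

### 1.3. Outline

Section 2 defines the problem, and Section 3 states the inequalities and the main theorem. Section 4 presents the rule, which Section 5 analyzes. Section 6 treats costs and several windows. Section 7 examines the assumptions.

## 2. Problem statement

Until Section 6 there is one demand window, consisting of periods $1,\dots,T$. Battery $j\in\{1,\dots,B\}$ needs exactly $p_j$ periods of charging, where $p_1\ge\dots\ge p_B$. A *schedule* is a sequence of sets $S_1,\dots,S_T$ in which battery $j$ occurs $p_j$ times. Its load is $u_t=|S_t|$. For $t>T$ we set $S_t=\emptyset$ and $u_t=0$.

Continuing batteries keep their ports, and new ones use vacated ports first. The number of ports switched after period $t$ is then

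$$\max\{|S_t\setminus S_{t+1}|,\ |S_{t+1}\setminus S_t|\}.$$

For an integer $\gamma\ge1$, a *$\gamma$-schedule* is one in which this number is at most $\gamma$ for $t=1,\dots,T$. The initial loading is free.

This is the model of Fotedar et al. (2025) for a window that closes before the end of their horizon. In their last window they waive the final unloading and permit overcharging. We make neither exception.

**Problem Statement 1** (Online dispatch). *The demands $p_j$ and the limit $\gamma$ are given. At the start of each period $t$, the load $u_t$ is revealed, and a set $S_t$ of exactly $u_t$ unfinished batteries must be chosen. Whenever $u$ is the profile of some $\gamma$-schedule, the chosen sets must form a $\Gamma$-schedule. The goal is to make $\Gamma/\gamma$ small.*

We call the remaining demand of a battery its *length*. Table 1 lists the notation, with $x^+=\max\{x,0\}$.

**Table 1.** Notation at the start of period $t$.

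| Symbol | Description |
|---|---|
| $r_j(t)$ | length of battery $j$ |
| $\rho_t(i)$ | $i$-th largest length, and $0$ for $i>B$ |
| $n_t(d)$ | number of batteries longer than $d$ |
| $A_t(k,w)$ | $\sum_{i>k}(\rho_t(i)-w)^+$ |
| $E_t(m)$ | $\sum_{s\ge t}(u_s-m)^+$ |

## 3. Mathematical model

A nonnegative profile $u$ is *$\gamma$-admissible* if

$$\sum_t u_t=\sum_j p_j, \tag{1a}$$

$$|u_{t+1}-u_t|\le\gamma,\qquad t=1,\dots,T, \tag{1b}$$

$$\sum_t (u_t-k-\gamma w)^+\le\sum_{j>k}(p_j-w)^+,\qquad k,w\in\mathbb Z_{\ge0}. \tag{1c}$$

The case $w=0$ of (1c) is the Gale–Ryser condition. The cases $w\ge1$ express that nearly full batteries cannot sustain a high load.

**Proposition 3.1** (Validity). *The profile of every $\gamma$-schedule is $\gamma$-admissible.*

*Proof.* Conditions (1a) and (1b) are immediate. A battery of length at most $w$ that is charged in period $t$ must be unloaded after one of the periods $t,\dots,t+w-1$. There are thus at most $\gamma w$ of them. At least $u_t-k-\gamma w$ members of $S_t$ therefore have $j>k$ and $r_j(t)>w$. Battery $j$ is charged while longer than $w$ exactly $(p_j-w)^+$ times. Summing over $t$ gives (1c). □

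**Theorem 3.2** (Online sufficiency). *Suppose that all batteries are present from the start and share the deadline $T$. Algorithm 1 below, which is given the demands and $\gamma$ and reads $u_t$ only in period $t$, turns every integer $\gamma$-admissible profile into a $C\gamma$-schedule with exactly that profile, where $C=7381$.*

### 3.1. Model structure

For integers $w,\lambda\ge0$,

$$\min_{k\ge0}\{A_t(k,w)+k\lambda\}=\sum_j\min\{(r_j(t)-w)^+,\lambda\}=:b_t(w,\lambda), \tag{2}$$

and the minimum is attained at $k=n_t(w+\lambda)$. Write $u(U)=\sum_{t\in U}u_t$. Since $E_1(m)=\max_U\{u(U)-m|U|\}$, condition (1c) is equivalent to

$$u(U)\le f(|U|)\ \text{ for all } U\subseteq\{1,\dots,T\},\qquad f(\lambda):=\min_{w\ge0}\{\gamma w\lambda+b_1(w,\lambda)\}. \tag{3}$$

The function $f$ is integer-valued, nondecreasing and concave. It starts at $f(0)=0$ and eventually equals $\sum_jp_j$. Hence $f(\lambda)=\sum_i\min\{\hat p_i,\lambda\}$ for suitable integers $\hat p_i$. Model (1) thus describes a *virtual fleet* $\hat p$ that has a ramp limit and no switching limit.

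Two existing approaches do not give Theorem 3.2.

1. *Longest-first dispatch.* Take $4P$ batteries of length $P\ge3$. Starting one per period is a $1$-schedule whose load equals $P$ for $3P+1$ periods. On this profile, longest-first works in rounds that charge every battery once. Two consecutive periods of load $P$ fall within one round, which causes $P$ switchings.

2. *Variable layering.* Take $B=\gamma n(n+1)/2$ batteries of length one, $\gamma n$ ports and a window of $n$ periods. In period $t$, put a fraction $1/B$ of each battery on each of the first $\gamma(n+1-t)$ ports. This point is an average of complete assignments. It is also an average of plans in which each port keeps one battery until it is vacated. It therefore lies in the convex hulls of both subproblems of Fotedar et al. (2025), and their relaxation accepts the limit $\gamma$. Yet every schedule needs a limit of at least $B/n=\gamma(n+1)/2$.

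## 4. A three-group dispatch rule

Long batteries need priority, because otherwise too few batteries may remain to absorb a later peak. Short batteries must also be cleared steadily, because otherwise too many will finish at once. The rule balances these needs by dividing the charged batteries into three groups:

- The *long group* $\mathcal G$ follows longest-first, with a bounded number of replacements per period.
- The *finishing group* $\mathcal F$ charges short batteries to completion, with staggered finishing times.
- The *rotating group* $\mathcal R$ is a queue. It takes the shortest batteries that will not finish before their turn to leave.

Fix the constants

$$g=180\gamma,\qquad M=4g,\qquad K=16g,\qquad D=21g.$$

The groups $\mathcal F$ and $\mathcal R$ together receive $\sigma_t$ ports. Here $\sigma_t$ is the largest $\sigma\in\{1,\dots,u_t\}$ satisfying

$$\rho_t\big(u_t+\sigma+g\,\rho_t(u_t-\sigma+1)\big)\ \ge\ \sigma/M, \tag{4}$$

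and $\sigma_t=0$ if there is none. Condition (4) compares the number of available batteries with the length of the longest battery that would lose its place.

**Algorithm 1.** Three-group dispatch

Start with empty groups. A battery is *free* if it is unfinished and in no group. In period $t$, read $u_t$, compute $\sigma_t$, and do the following, breaking ties arbitrarily.

1. Release the $D$ shortest members of $\mathcal G$, the first $K$ members of $\mathcal R$, and the finished members of $\mathcal F$. If $\mathcal G$ or $\mathcal R$ has fewer members, release all of them.
2. Add longest free batteries to $\mathcal G$ until $|\mathcal G|=u_t-\sigma_t$.
3. Repeat $3M$ times, or until no candidate exists: add a shortest candidate to $\mathcal F$. A *candidate* is a free battery whose length is at most $\sigma_t/M$ and is shared by fewer than $M$ members of $\mathcal F$.
4. Until $|\mathcal R|+|\mathcal F|=\sigma_t$, append to $\mathcal R$ a shortest free battery among those of length at least $\sigma_t/K$.
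5. Charge $S_t=\mathcal G\cup\mathcal R\cup\mathcal F$.

A battery that is released and selected again stays on its port. The *members* of a group in period $t$ are those it has in step 5.

We will show that the following condition holds for every $t$:

$$E_t(k+gw)\ \le\ A_t(k,w)+\gamma\binom w2\qquad\text{for all }k,w\in\mathbb Z_{\ge0}. \tag{$I_t$}$$

Condition $(I_1)$ follows from (1c).

**Proposition 4.1** (The split moves slowly). *$|\sigma_t-\sigma_{t-1}|\le M$.*

*Proof.* Let $s,s'$ be adjacent periods, in either order. Then $|u_s-u_{s'}|\le\gamma$ and $|\rho_s(i)-\rho_{s'}(i)|\le1$ for all $i$. Suppose $\sigma=\sigma_s>M$, and put $\sigma'=\sigma-M$. We have $u_{s'}-\sigma'\ge u_s-\sigma\ge0$. Since $M\ge g+\gamma$,

$$u_{s'}+\sigma'+g\rho_{s'}(u_{s'}-\sigma'+1)\ \le\ u_s+\sigma+g\rho_s(u_s-\sigma+1).$$

The left side of (4) for $(s',\sigma')$ is therefore at least $\sigma/M-1=\sigma'/M$. Thus $\sigma_{s'}\ge\sigma_s-M$, which is trivial when $\sigma_s\le M$. □

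**Proposition 4.2** (The rule can be executed). *If $(I_1),\dots,(I_t)$ hold, Algorithm 1 can be carried out through period $t$. In every period $s\le t$:*

*(a) For each integer $d\ge0$, the groups $\mathcal G$, $\mathcal R$ and $\mathcal F$ have at most $(g+\gamma)d$, $Kd$ and $Md$ members of length at most $d$, respectively. In particular, no finished battery is charged.*

*(b) Members of $\mathcal F$ have length at most $\sigma_s/M$, and at most $M$ of them have any given length.*

*(c) A member of $\mathcal R$ that last joined it in period $s'$ satisfies $s-s'<\sigma_{s'}/K$.*

*(d) Step 1 releases at most $D+K+M=41g$ batteries.*

*Proof.* By induction it suffices to treat period $t$. We first show that

$$u_t\le n_t(d)+(g+\gamma)d\qquad\text{for all }d\ge0. \tag{5}$$

Otherwise (1b) gives $E_t(n_t(d)+gd)>\gamma(d+(d-1)+\dots+0)$. This contradicts $(I_t)$, since $A_t(n_t(d),d)=0$.

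The members of $\mathcal F$ all shorten by one per period, while $\sigma/M$ falls by at most one. This preserves (b), which gives $|\mathcal F|\le\sigma_t$, the bound for $\mathcal F$ in (a), and (d).

No target is exceeded. After step 1, $|\mathcal G|\le(u_{t-1}-\sigma_{t-1}-D)^+\le u_t-\sigma_t$. After step 3, either $\mathcal R$ is empty or

$$|\mathcal R|+|\mathcal F|\le\sigma_{t-1}-K+3M\le\sigma_t.$$

Each target can also be reached. For step 2, inequality (5) with $d=0$ provides $u_t$ unfinished batteries. For step 4, if $\sigma_t\ge1$, condition (4) provides $u_t$ batteries of length at least $\sigma_t/M\ge\sigma_t/K$.

A battery joins $\mathcal R$ in period $s'$ at a position at most $\sigma_{s'}$, with length at least $\sigma_{s'}/K$. Each later period lowers its position by $K$ and its length by one. This proves (c). It also shows that the member in position $i$ has length at least $i/K$, which proves (a) for $\mathcal R$.

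Finally, consider $\mathcal G$. If step 2 adds a battery of length at most $d$, then all $n_t(d)$ longer batteries are already in groups, and (5) gives the bound. Otherwise, at most $((g+\gamma)(d+1)-D)^+\le(g+\gamma)d$ members have length at most $d$. □

## 5. Preserving feasibility

Suppose that $(I_1),\dots,(I_t)$ hold and $(I_{t+1})$ fails. We derive a contradiction by studying a most violated inequality. Write $\rho',n',A',E'$ for the quantities at the start of period $t+1$, and put

$$\Phi(k,w)=A'(k,w)+\gamma\binom w2-E'(k+gw).$$

This function is integer-valued and bounded below. Fix a minimizer $(k,w)$ with $k$ as small as possible, so that $\Phi(k,w)<0$. Define

$$m=k+gw,\qquad U=\{s>t:u_s>m\},\qquad \lambda=|U|,\qquad v=w+\lambda.$$

### 5.1. Structure of a most violated inequality

The ramp limit makes $E'$ strongly curved where it is positive. As a result, few batteries have length just below $v$, while many have length between $w/2$ and $w$.

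**Proposition 5.1** (Sparse and dense lengths).

*(a) $\lambda\ge\max\{1,w\}$ and $t\ge w$.*

*(b) $n'(v)=k$, and*

$$\rho'(k+j)\le v-\frac{j-\gamma}{2\gamma}\quad(1\le j\le\gamma\lambda),\qquad \rho'(k+1-j)\ge v+\frac{j-\gamma}{2\gamma}\quad(1\le j\le k).$$

*(c) $n'(w)\le k+g\lambda+\gamma w$.*

*(d) If $w\ge1$, then $n'(\lfloor w/2\rfloor)\ge k+g\lambda+44gw$.*

*Proof.* Let $h(i)=|\{s>t:u_s\ge i\}|$ for $i\ge1$. Then $E'(x)=\sum_{i>x}h(i)$ and $h(m+1)=\lambda$. If $h(i)\ge1$ and $i>\gamma$, then $h(i-\gamma)\ge h(i)+1$. Indeed, by (1b) the period after the last one of load at least $i$ has load at least $i-\gamma$. Consequently

$$h(m+1+x)\le(\lambda-\lfloor x/\gamma\rfloor)^+\quad(x\ge0),\qquad h(m-x)\ge\lambda+\lfloor x/\gamma\rfloor\quad(0\le x<m). \tag{6}$$

Since $\sum_{x=0}^{j-1}\lfloor x/\gamma\rfloor\ge j(j-\gamma)^+/(2\gamma)$, we obtain

$$E'(m)-E'(m+j)\le j\Big(\lambda-\frac{(j-\gamma)^+}{2\gamma}\Big),\qquad1\le j\le\gamma\lambda, \tag{7a}$$

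$$E'(m-j)-E'(m)\ge j\Big(\lambda+\frac{(j-\gamma)^+}{2\gamma}\Big),\qquad1\le j\le m. \tag{7b}$$

(a) By (6) and $\Phi(k,w)<0$, we have $\gamma\binom w2<E'(m)\le\gamma\binom{\lambda+1}2$. This gives the bound on $\lambda$. If $t<w$, then (1c) gives

$$A'(k,w)\ge A_1(k,2w)\ge E_1(k+2\gamma w)\ge E'(m),$$

contrary to $\Phi(k,w)<0$.

(b) From $\Phi(k+j,w)\ge\Phi(k,w)$ we get

$$\sum_{i=1}^j(\rho'(k+i)-w)^+\le E'(m)-E'(m+j). \tag{8}$$

The last term is at most the average, so (7a) gives the first bound. For $j=1$ it gives $\rho'(k+1)\le v$. By the choice of $k$ we have $\Phi(k-j,w)>\Phi(k,w)$, that is,

$$\sum_{i=0}^{j-1}(\rho'(k-i)-w)^+>E'(m-j)-E'(m).$$

The last term is at least the average, so (7b) gives the second bound. For $j=1$ it gives $\rho'(k)>v$ when $k\ge1$. Hence $n'(v)=k$.

(c) From $\Phi(k,w+1)\ge\Phi(k,w)$ we get

$$n'(w)-k\le\gamma w+E'(m)-E'(m+g)\le\gamma w+g\lambda.$$

(d) Put $j=\lceil w/2\rceil$. From $\Phi(k,w-j)\ge\Phi(k,w)$ we get

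$$j\,(n'(w-j)-k)\ \ge\ A'(k,w-j)-A'(k,w)\ \ge\ E'(m-gj)-E'(m).$$

By (7b), $n'(w-j)-k\ge g\lambda+g(180j-1)/2\ge g\lambda+44gw$. □

### 5.2. The long group

Call a period *inverted* if, after step 2, some member of $\mathcal G$ has length at most $v$ and some free battery is longer than $v$.

**Proposition 5.2** (No inversion at a sparse length). *Period $t$ is not inverted.*

*Proof.* In an inverted period, step 2 adds only batteries longer than $v$. The member of length at most $v$ was therefore retained in step 1. So step 1 released exactly $D$ members of $\mathcal G$, all of length at most $v$. In particular, period 1 is not inverted.

Suppose that periods $s_0,\dots,t$ are inverted and period $s_0-1$ is not. Put $\tau=t-s_0+1$. A battery released from $\mathcal G$ in these $\tau$ periods does not rejoin $\mathcal G$ during them.

Some free battery was longer than $v$ after step 2 of period $s_0-1$. Otherwise, the only such free batteries in period $s_0$ would be among the at most $K$ released from $\mathcal R$. Step 2 of period $s_0$ adds at least $D-M-\gamma\ge K$ batteries, so it would take all of them. Since period $s_0-1$ is not inverted, all members of $\mathcal G$ in that period were longer than $v$.

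Consider a member $j$ of $\mathcal G$ with length $v+1-e$, where $e\ge1$, in a period $s\in[s_0,t]$. It has been in $\mathcal G$ continuously since period $s-e\ge s_0-1$, when its length was $v+1$. Thus $e\le\tau$. In each of the periods $s-e+1,\dots,s$, step 1 released $D$ members no longer than $j$. Batteries added after period $s-e$ stay longer than $j$ while in $\mathcal G$. Hence these $De$ batteries were members in period $s-e$, with length at most $v+1$. Counting $j$ as well, Proposition 4.2(a) gives

$$De<(g+\gamma)(v+1).$$

As $D>20(g+\gamma)$, it follows that $e\le v/20$.

Put $\delta=\min\{\tau,\lfloor v/20\rfloor\}$. Then $\delta\ge1$, and all members of $\mathcal G$ in periods $s_0-1,\dots,t$ have length at least $v+1-\delta$. The $D\delta$ batteries released from $\mathcal G$ in periods $t-\delta+1,\dots,t$ therefore satisfy

$$v-2\delta\le r_j(t+1)\le v.$$

Since $n'(v)=k$, this gives $\rho'(k+6\gamma\delta)\ge v-2\delta$. However, $v\le2\lambda$ implies $6\gamma\delta\le\gamma\lambda$. Proposition 5.1(b) then gives $\rho'(k+6\gamma\delta)\le v-3\delta+\tfrac12$, a contradiction. □

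### 5.3. The rotating and finishing groups

**Proposition 5.3** (Dense lengths are served first). *If some member of $\mathcal R\cup\mathcal F$ in period $t$ is longer than $w$, then $\sigma_t>Mw$, and at least $gw$ members of $\mathcal R\cup\mathcal F$ have length at most $w$.*

*Proof.* This is clear for $w=0$, so let $w\ge1$.

Suppose first that no member of $\mathcal R$ is longer than $w$. Then some member of $\mathcal F$ is. By Proposition 4.2(b), $\sigma_t>Mw$, and at most $\sigma_t-Mw$ members of $\mathcal F$ are longer than $w$. At least $Mw$ members of $\mathcal R\cup\mathcal F$ remain, as required.

Suppose now that some member of $\mathcal R$ is longer than $w$. Put $\tau=\lceil w/2\rceil\le t$ and $W=\{t-\tau+1,\dots,t\}$.

*An idle battery.* By Proposition 5.1(c) and (d), more than $43gw$ batteries satisfy $w/2<r_j(t+1)\le w$. At most $(21g+\gamma)(w+1)$ of them are charged in period $t$, by Proposition 4.2(a). Any other one that is charged during $W$ is released in one of its last $\tau-1$ periods. By Proposition 4.2(d) there are at most $41g(w-1)/2$ of those. The two counts sum to at most $(42g+2\gamma)w\le43gw$. Hence some battery $z$ is free throughout $W$, with a constant length $q$ satisfying $w/2<q\le w$. Note that $q\ge\tau$.

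*The split is large throughout $W$.* Let the member of $\mathcal R$ longer than $w$ have last joined it in period $s$. If $\sigma_s/K\le w/2$, then $s\in W$ by Proposition 4.2(c), and step 4 would have preferred $z$. So $\sigma_s>Kw/2=2Mw$. By Propositions 4.1 and 4.2(c),

$$\sigma_t\ \ge\ \sigma_s-M(t-s)\ >\ \tfrac34\sigma_s\ >\ \tfrac32Mw.$$

Since $\tau-1<w/2$, we get $\sigma_{s'}>Mw$ for all $s'\in W$.

*Counting $\mathcal F$.* In each period of $W$, battery $z$ passes the length test of step 3 but is not chosen. Therefore either $\mathcal F$ has $M$ members of length $q$ in that period, or step 3 adds $3M$ batteries of length at most $q$. Let $y$ be the number of periods of the first kind. Let $X$ be the number of members of $\mathcal F$ of length at most $w$ in period $t$.

Since $q\ge\tau$, the $M$ batteries from each period of the first kind are still members in period $t$. Different periods give different lengths, so $X\ge My$. At most $M$ batteries leave $\mathcal F$ per period, so also $X\ge3M(\tau-y)-M\tau$. Adding three times the first inequality to the second gives $4X\ge2M\tau\ge4gw$. □

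### 5.4. Proof of Theorem 3.2

By (2), condition $(I_t)$ implies that every set $V$ of periods from $t$ onward satisfies

$$u(V)\le b_t(w,|V|)+gw|V|+\gamma\binom w2. \tag{9}$$

We have $u(U)=E'(m)+m\lambda$ and $k=n'(v)$. So $\Phi(k,w)<0$ reads

$$u(U)>b_{t+1}(w,\lambda)+gw\lambda+\gamma\binom w2. \tag{10}$$

Taking $V=U$ gives $b_t(w,\lambda)>b_{t+1}(w,\lambda)$. Hence some battery $j^*\in S_t$ satisfies $w<r_{j^*}(t)\le v$.

In period $t$, let $Y$ count the charged batteries of length at most $w$, and let $Z$ count the uncharged batteries longer than $v$. Taking $V=U\cup\{t\}$ gives

$$u_t-gw\ <\ b_t(w,\lambda+1)-b_{t+1}(w,\lambda)\ =\ (u_t-Y)+Z.$$

The equality holds because each charged battery longer than $w$ and each uncharged battery longer than $v$ contributes one, and the others contribute zero. Thus $Y<gw+Z$. We contradict this in two steps, writing $\sigma=\sigma_t$.

*Step 1: $Z=0$.* Suppose that an uncharged battery is longer than $v$. By Proposition 5.2, all members of $\mathcal G$ are then longer than $v$. So $j^*\in\mathcal R\cup\mathcal F$, and $\sigma>Mw$ by Proposition 5.3. Moreover, $i=u_t-\sigma+1$ satisfies $\rho_t(i)\ge v+1$. We claim that

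$$i+g\rho_t(i)\ge k+1+gv. \tag{11}$$

Put $j=k+1-i$. If $j\le g$, the claim follows from $\rho_t(i)\ge v+1$. If $j>g$, Proposition 5.1(b) gives $\rho_t(i)\ge\rho'(i)\ge v+j/g$, and it follows again.

By (4), at least $u_t+\sigma+g\rho_t(i)$ batteries are longer than $w$ in period $t$. Members of $\mathcal G$ are longer than $v\ge w+1$, so only the $\sigma$ members of $\mathcal R\cup\mathcal F$ can drop to length $w$. Using (11),

$$n'(w)\ \ge\ u_t+g\rho_t(i)\ \ge\ \sigma+k+gv\ >\ k+g\lambda+\gamma w.$$

This contradicts Proposition 5.1(c).

*Step 2: $Y\ge gw$.* Suppose $Y<gw$, so that $w\ge1$. By Proposition 5.3, all members of $\mathcal R\cup\mathcal F$ have length at most $w$, and so $\sigma<gw$. By Step 1, $\mathcal G$ contains every battery longer than $v$. It also contains $j^*$. Its size $i=u_t-\sigma$ therefore exceeds $n_t(v)\ge k$.

One of the periods $t+1,\dots,t+\lambda+1$ has load at most $m$. By (1b), $i\le u_t\le k+gw+\gamma(\lambda+1)$. Put $j=\min\{i-k,\gamma\lambda\}$. Then $i\le k+j+gw+\gamma$, and Proposition 5.1(b) gives

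$$\rho_t(i)\ \le\ \rho'(k+j)+1\ \le\ v+\tfrac32-j/g.$$

Hence $i+g\rho_t(i)\le k+g\lambda+4gw$. By Proposition 5.1(d),

$$u_t+(\sigma+1)+g\rho_t(u_t-\sigma)\ =\ i+g\rho_t(i)+2\sigma+1\ \le\ k+g\lambda+6gw\ \le\ n'(\lfloor w/2\rfloor).$$

The battery of this rank in period $t$ is longer than $w/2$, and $w/2\ge gw/M\ge(\sigma+1)/M$. Also $\sigma+1\le u_t$, since $i\ge1$. Thus $\sigma+1$ satisfies (4), contrary to the definition of $\sigma_t$.

We conclude that $(I_t)$ holds for all $t$. By Proposition 4.2, the rule charges $u_t$ unfinished batteries in every period, and by (1a) it meets every demand exactly. At most $41g$ batteries are unloaded between two periods. By (1b), at most $41g+\gamma=7381\gamma$ are loaded, and at most $\gamma$ are unloaded after period $T$. □

## 6. Uncertain prices and several demand windows

Now let there be $N$ ports and $L$ windows. The batteries of window $\ell$ are present from period 1 and have deadline $T_\ell$. A *policy* chooses the charged set in each period from the information then available, such as past prices and forecasts. An *aggregate policy* chooses only integer loads $u^\ell_t$. In every scenario, each $u^\ell$ must be $\gamma$-admissible for window $\ell$ on periods $1,\dots,T_\ell$, and $\sum_\ell u^\ell_t\le N$ must hold.

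Let the cost be any function of the loads and an exogenous random scenario, with well-defined expectations. Let $z(\gamma)$ be the infimum of the expected cost over policies that always produce $\gamma$-schedules on $N$ ports. Let $z_{\rm agg}(\gamma)$ be the infimum over aggregate policies.

**Corollary 6.1** (Separation of pricing and dispatch). *Every aggregate policy can be implemented online, with the same loads in every scenario and at most $CL\gamma$ switchings per period. Moreover,*

$$z(CL\gamma)\le z_{\rm agg}(\gamma)\le z(\gamma).$$

*Proof.* Run Algorithm 1 separately for each window. This gives the implementation and the first inequality. The restriction of a $\gamma$-schedule to one window is a $\gamma$-schedule, so Proposition 3.1 gives the second. □

Loads must be specified per window, even without a switching limit. Take one battery with demand 1 and deadline 2, and one with demand 2 and deadline 4. The total profiles $(1,0,1,1)$ and $(1,2,0,0)$ force different choices in period 1.

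**Corollary 6.2** (Known prices). *For known prices $c_t$ and the conventions of Section 2, a polynomial-time algorithm either certifies that no $\gamma$-schedule on $N$ ports exists, or returns a $CL(\gamma+1)$-schedule on $N$ ports. Its electricity cost is at most that of every $\gamma$-schedule on $N$ ports.*

*Proof.* Minimize $\sum_{\ell,t}c_tu^\ell_t$ over real admissible profiles with $\sum_\ell u^\ell_t\le N$. This linear program has at most $LT$ variables, and (3) can be separated by sorting. By Proposition 3.1 it is a relaxation. If it is feasible, let $\bar u$ be optimal.

Constraints (3) for all windows define an integer polymatroid, and the port constraints define another. The intersection of two integer polymatroids with an integer box is an integral polytope, over which linear optimization takes polynomial time (Edmonds, 1970; Schrijver, 2003). Use the box $\lfloor\bar u\rfloor\le u\le\lceil\bar u\rceil$. Equations (1a) define a face that contains $\bar u$, so this face has an integer point of no greater cost. Its ramps are at most $\gamma+1$, so it is $(\gamma+1)$-admissible. Apply Theorem 3.2 to each window. □

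## 7. Sensitivity to the assumptions

We return to one window. The large constant in Theorem 3.2 comes from staggering the completions. If these are not counted, a simple rule is enough.

**Proposition 7.1** (Counting only interruptions). *In each period, release the finished batteries and the $\gamma+1$ shortest unfinished ones on the ports (all, if there are fewer). Then refill with the longest unplugged batteries. This rule follows every integer profile that satisfies (1a), (1b), and (1c) for $w=0$.* (Proof in the appendix.)

When all switchings are counted, a multiplicative loss is unavoidable for every $\gamma$.

**Proposition 7.2** (The price of not knowing the profile). *Every rule for Problem Statement 1 has $\Gamma\ge4\gamma/3$.*

*Proof.* Take $\gamma$ batteries of length one and $2\gamma$ of length two. Both $\gamma(1,0,1,2,1)$ and $\gamma(1,2,1,0,1)$ are profiles of $\gamma$-schedules, in which the unit batteries take the isolated period. Suppose that the rule charges $x$ unit batteries in period 1.

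On the second profile it must load at least $\gamma+x$ batteries for period 2, so $\Gamma\ge\gamma+x$. On the first, $3\gamma-x$ batteries must appear in periods 3 to 5. Period 3 holds $\gamma$ of them, at most $\Gamma$ are loaded for period 4, and at most $\Gamma-\gamma$ for period 5. So $2\Gamma\ge3\gamma-x$. Adding the two inequalities gives $3\Gamma\ge4\gamma$. □

Finally, suppose that a battery becomes known and available only when it arrives. The deadline is still common, and the profile must still be followed exactly.

**Proposition 7.3** (Unannounced arrivals). *Let $\gamma,n\ge1$ be integers and $T=8n^4$. Suppose that an online rule produces a $\Gamma$-schedule on every instance with arrivals whose profile has a $\gamma$-schedule. Then $\Gamma\ge\gamma n/6$.*

*Proof.* We describe instances for $\gamma=1$. In general, multiply all loads and all numbers of batteries by $\gamma$.

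There are up to $n$ rounds, each consisting of $2n^3$ periods of load one. At the start of round $i$, there arrive $2n^3$ unit batteries and $n$ long batteries of demand $4n^3+2n^2i$. Instance $i$ consists of rounds $1,\dots,i$ and a closing phase. Its profile is that of the following schedule, padded with zeros.

- In each round before $i$, charge the unit batteries of that round.
- In round $i$, charge the $n$ newest long batteries one after another, for $2n^2$ periods each.
- In the closing phase, start the $in$ long batteries one per period, shortest first, and leave each until it is full. Immediately after these starts, charge the remaining unit batteries one per period.

At the start of the closing phase, the long batteries have lengths between $4n^3$ and $4n^3+2n^2(i-1)$. They finish in distinct periods, all after the last unit battery. This is therefore a $1$-schedule. Its closing phase lasts at most $4n^3+2n^2i-n^2\le6n^3$ periods, so the instance fits in $T$ periods.

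To finish instance $i$, the rule must give each of the newest long batteries at least $n^2$ periods during round $i$. This uses half of the round's load. The rule cannot distinguish instance $i$ from instance $n$ before round $i$ has ended. On instance $n$, it therefore gives at most half of every round to unit batteries. At least $\gamma n^4$ unit batteries then remain for a closing phase of at most $6n^3$ periods, and each must be unloaded. □

## 8. Conclusion and limitations

Up to a constant factor in the switching limit, a known fleet with a common deadline behaves like a virtual fleet with a ramp limit, and its load can be dispatched without forecasts. Price uncertainty can thus be treated entirely at the aggregate level. Unannounced arrivals behave differently and can force a polynomial factor when the profile is prescribed.

The constant $C$ has not been optimized, and the best value lies between $4/3$ and $7381$. In the benchmarks of Fotedar et al. (2025), $N/\gamma$ is at most four, so the bound $C\gamma$ has no numerical value there. Its content is that the loss stays bounded as fleets grow and periods become shorter.

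Corollary 6.1 reduces the stochastic problem but does not solve the resulting aggregate program. We have not treated a free final unloading or the secondary objective of total switchings. We also do not claim that the factor $L$ is necessary, or that a multiplicative loss is needed when prices are known.

## Appendix

*Proof of Proposition 7.1.* We show by induction that $E_t(k)\le A_t(k,0)$ for all $k$. This condition gives $u_t\le n_t(0)$, and (1b) ensures that at most $u_t$ batteries are retained. So the rule can be executed in period $t$.

Suppose that the condition first fails at $t+1$. Let $k$ be the smallest minimizer of $\Phi(k,0)$, and put $w=0$, $m=k$ and $v=\lambda\ge1$. The proof of Proposition 5.1(b) varies only $k$, so again $n'(v)=k$. By (6) and (8), the lengths of ranks $k+1,\dots,k+\gamma+1$ sum to less than $(\gamma+1)v$. At most $\gamma$ batteries therefore have length $v$ at the start of period $t+1$.

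Inequalities (9) and (10) hold with $w=0$. As in Section 5.4, they show that period $t$ has a charged battery of length at most $v$ and an uncharged battery longer than $v$. Let $s_0,\dots,t$ be the maximal run of such periods ending at $t$. In each of them, the refill adds only batteries longer than $v$, and $\gamma+1$ unfinished batteries of length at most $v$ are released. In particular, $s_0>1$.

An uncharged battery longer than $v$ in period $s_0$ was thus already uncharged in period $s_0-1$. By maximality, all batteries charged in period $s_0-1$ were longer than $v$. The $\gamma+1$ unfinished batteries released in period $s_0$ therefore have length exactly $v$. They are not charged again through period $t$, which is a contradiction. □
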